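# Maximum Throughput Gain of Data User Offloading in LTE-WiFi Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller of a Long Term Evolution (LTE) cell with a Wireless Fidelity (WiFi) hot-spot selects a Radio Access Technology (RAT) for each arriving user. It may also offload users, that is, move them between RATs during service. We ask by what factor offloading can raise the optimal throughput under Poisson arrivals and exponential service times. For one access point, we assume that the total WiFi throughput is concave up to its peak and that a lone WiFi user gets at least the LTE data rate. If the voice rate is at most 1% of the LTE data rate, the supremum of the factor is exactly $\gamma=\max_{a>0}(1+1/a)(1-e^{-a})=1.2984\ldots$. If the voice blocking probability is constrained to be at most $b\le 1/2$ and data users may be blocked, the supremum lies between $1/b$ and $1/b+2$. For data networks with arbitrarily many nested cells, in which larger cells offer no higher rates, the factor is at most $4/3$. The last bound rests on a new eigenvalue inequality for decreasing sets of Poisson vectors.

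**Index Terms.** User association, LTE-WiFi offloading, repacking, loss networks, Dirichlet eigenvalue.

## I. Introduction

In a Heterogeneous Network (HetNet), a data user covered by both an LTE Base Station (BS) and a WiFi Access Point (AP) can be served by either. WiFi is usually faster when lightly loaded, but contention limits its total throughput [2]. A controller can balance the two RATs in two ways. *Association* places a user on arrival. *Offloading* moves a user who is already in service, and so requires signalling and session continuity across RATs.

Roy, Chaporkar and Karandikar [1] optimize the two decisions jointly. They maximize total throughput, with and without a constraint on voice blocking. In simulations they report up to about twice the throughput of a rule that sends data users to WiFi whenever possible. That comparison changes the association rule and adds offloading at the same time, so it does not show what offloading itself contributes.

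In this paper, we compare the best policy with offloading to the best policy without it. We ask how large the ratio of their throughputs can be over all loads, capacities and WiFi throughput curves. The two formulations of [1] turn out to have very different answers.

### A. Related Work

Moving calls in progress is known in teletraffic theory as repacking or maximum packing [3]. George, Jonckheere and Leskelä [4] and Jonckheere and Leskelä [5] study loss systems with dedicated first-layer servers and a shared second layer. For equal service rates, [5] proves that packing stochastically increases the number of users in service. Van Dijk and van der Sluis [6] use call packing to bound loss probabilities in overflow systems and derive an error bound. These works compare specified routing rules, and their bounds depend on the system parameters.

Guarantees that are uniform in the parameters usually come from a linear program for the average occupancies, as in Levi and Radovanović [7]. Such a program also bounds policies that move users. Applied server by server, their argument gives a factor of $2$ for the unconstrained problems below. This is the best uniform bound that we know to follow from earlier work. A comparison with that program cannot give less, even for one server at unit load.

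Our analysis of multi-cell networks uses exit times from monotone sets. Samorodnitsky [8] proved a sharp inequality for mean exit times on the hypercube, and Chang, Sun and Yu [9] extended it to monotone sets under biased measures. Lemma 3 below strengthens the Poisson counterpart of their inequality by a variance term, which turns it into an eigenvalue bound. Its proof combines their idea of induction on restrictions with martingale interpolation, as used by Wu [10] for logarithmic Sobolev inequalities.

### B. Our Contribution

Let
$$\gamma=\max_{a>0}\Big(1+\frac1a\Big)(1-e^{-a})=1.2984\ldots,$$
where the maximum is attained at $a^*=1.793\ldots$. We prove three results.

1. Consider one AP, with total WiFi throughput concave up to its peak and a single-user WiFi rate at least the LTE data rate. If the voice rate is at most 1% of the LTE data rate, offloading gains a factor of at most $\gamma$, and this constant is sharp (Theorem 1).
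2. Under the same WiFi assumptions, impose a voice blocking constraint $b\le1/2$ and allow data users to be blocked. The supremum of the gain is then between $1/b$ and $1/b+2$ (Theorem 2).
3. In any data network with nested coverage and rates that do not increase towards larger cells, a rule that uses no traffic statistics and never offloads attains at least $3/4$ of the optimum with offloading (Theorem 3).

The third result covers the two-layer systems of [5] with equal service rates, and allows any number of layers. We do not determine the best constant for this general class. It lies between $\gamma$ and $4/3$.

Sections II and III set up the model and the comparison. Section IV states the results, Section V gives the association algorithms, and Section VI evaluates the bounds. Section VII concludes, and the proofs follow in the appendices.

## II. System Model

We use the network of [1], with one BS and one AP. Voice and data users arrive as independent Poisson processes of rates $\lambda_v$ and $\lambda_d$. Their service times are independent and exponential with rates $\mu_v$ and $\mu_d$, whichever RAT serves them. The offered loads are $a_v=\lambda_v/\mu_v$ and $a=\lambda_d/\mu_d$.

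### A. State Space

The state $(i,j,k)$ counts voice users in LTE, data users in LTE and data users in WiFi. LTE has $C\ge1$ resource blocks, one per user, and WiFi holds at most $W\ge1$ users. Thus $i+j\le C$ and $k\le W$. The system starts empty.

### B. Action Space

A policy either blocks an arriving user or places it in a RAT with room. Voice users can use only LTE, and admitted users are never dropped. Decisions may be randomized and may depend on the past.

An *association policy* takes no other action. An *offloading policy* may also move any number of data users between the RATs at any time. Our lower-bound examples use only the single-user moves $A_4$ and $A_5$ of [1], which take place at a voice arrival and at a departure, respectively.

**Remark 1.** In [1], data users are blocked only when both RATs are full, and voice users are not blocked in the empty state. We lift these two restrictions for both classes of policies. Our upper bounds on the throughput of offloading policies therefore apply to the policies of [1]. See also Remark 2.

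### C. Rewards and Costs

Let $v\ge0$ and $r>0$ be the bit rates of a voice user and a data user in LTE. Let $g(k)\ge0$ be the total throughput of $k$ WiFi users, with $g(0)=0$. In the notation of [1], $v=R_{L,V}$, $r=R_{L,D}$ and $g(k)=kR_{W,D}(k)$. The throughput in state $(i,j,k)$ is
$$vi+rj+g(k).$$
Each blocked voice user costs one unit. Write $w_k=g(k)-g(k-1)$.

**Assumption 1.** There is $W_0\in\{1,\dots,W\}$ such that $w_1\ge\dots\ge w_{W_0}\ge0$ and $g(k)\le g(W_0)$ for $k>W_0$. Moreover, $w_1\ge r$.

**Assumption 2.** $v\le r/100$.

Assumption 1 allows contention to reduce the WiFi throughput arbitrarily after its peak. The rates simulated in [1] are 20 kbps and 5 Mbps, so there $v=r/250$.

### D. Networks with Nested Coverage

A *nested network* is a finite rooted forest whose nodes are called *slots*. Slot $s$ holds at most one user and yields throughput $r_s\ge0$ when occupied. The rate of a parent is at most the rate of each of its children.

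Users of type $s$ arrive as a Poisson process of rate $a_s\ge0$, independently across types. They can occupy $s$ or any ancestor of $s$. All service times are independent and exponential with mean one. An offloading policy may move users among their admissible slots, while an association policy may not.

A cell is represented by a chain of slots, attached below the chain of the next larger cell that covers it. One BS with several non-overlapping APs is an example.

## III. Problem Formulation and Solution Methodology

### A. Problem Formulation

The throughput of a policy is the upper limit, as $T\to\infty$, of its expected average throughput on $[0,T]$. Its voice blocking probability is the upper limit of the expected number of voice users blocked in $[0,T]$, divided by $\lambda_vT$.

Let $V^+$ and $V^0$ be the suprema of the throughput over offloading policies and association policies, respectively. Let $V^+(b)$ and $V^0(b)$ be the same suprema over policies with voice blocking probability at most $b$. We study the ratios $V^+/V^0$ and $V^+(b)/V^0(b)$.

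### B. Lost Calls Cleared and Lost Calls Held

For a Poisson variable $N$ of mean $a$ and an integer $n\ge0$, define
$$B_n(a)=\mathbb P(N=n\mid N\le n),\qquad y_n(a)=a(1-B_n(a)),\qquad M_n(a)=\mathbb E\min(N,n).$$
Here $B_n$ is Erlang's loss probability, and $y_n=\mathbb E[N\mid N\le n]$ is the load carried by $n$ servers. The quantity $M_n$ is the carried load when blocked calls are held. An omitted argument is the data load $a$.

We use the following standard facts for $n\ge1$ (see [11]):
$$\frac1{B_n}=1+\frac{n}{aB_{n-1}},\qquad 0\le y_n-y_{n-1}\le1,\tag{1}$$
$$a\,y_n'(a)=\operatorname{Var}(N\mid N\le n)=y_n-aB_n(n-y_n)>0.\tag{2}$$
Also, $B_n$ strictly decreases in $n$. The definition of $B_n$, (1) and (2) give, respectively,
$$B_n\le \frac{a^n}{n!},\qquad \frac1{y_n}\le\frac1a+\frac1n,\qquad n-y_n\le\frac1{B_n}-1.\tag{3}$$
The last inequality also holds for $n=0$.

### C. Decomposition by Rate Level

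Under Assumption 1, let $m(\theta)$ be the number of $k\le W_0$ with $w_k>\theta$. Then $m(\theta)\ge1$ for $\theta<r$, and
$$rj+g(k)\le\int_0^r\big(j+\min(k,m(\theta))\big)\,d\theta+\int_r^\infty\min(k,m(\theta))\,d\theta.\tag{4}$$
Give every arriving data user a service time, whether or not it is admitted. The users in service are then a subset of an $M/M/\infty$ population, whose size is stochastically at most $N$. Hence the data throughput of every offloading policy is at most
$$\int_0^rM_{m(\theta)+C}\,d\theta+\int_r^\infty M_{m(\theta)}\,d\theta.\tag{5}$$

For a lower bound, form a list of $W_0$ WiFi slots with rates $w_1,\dots,w_{W_0}$ and $c\le C$ LTE slots with rate $r$. Sort it by decreasing rate. *Ordered hunting* gives each arriving data user the first free slot of the list and leaves it there.

Every initial segment of the list is then an Erlang loss system. WiFi slots are only labels, and any $k$ of them have total rate at most $g(k)$. The data throughput is therefore at least
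$$\int_0^ry_{m(\theta)+c}\,d\theta+\int_r^\infty y_{m(\theta)}\,d\theta.\tag{6}$$

In a nested network, ordered hunting gives a user of type $s$ the first free slot on the path from $s$ to its root. The user is blocked if there is none.

## IV. Gain of the Optimal Offloading Policy

### A. Gain in the Unconstrained Problem

The first lemma compares the integrands of (5) and (6).

**Lemma 1.** For every $a>0$, we have $M_n\le\gamma y_n$ for $n\ge0$, and $M_n\le\frac54y_n$ for $n\ge2$.

*Proof.* See Appendix A. ∎

The gap between $5/4$ and $\gamma$ will pay for the voice traffic. The next lemma accounts for that traffic. Put $\Delta(i)=1-B_C(a_v)/B_i(a_v)$, which is positive for $i<C$ and zero for $i=C$.

**Lemma 2.** Let $K(T)$ be the sum of $\Delta(i)$ over the voice users blocked in $[0,T]$, where $i$ is the number of voice users found on arrival. Under every policy,
$$\mathbb E\int_0^Ti(t)\,dt=T\,y_C(a_v)-\frac{\mathbb EK(T)}{\mu_v}+O(1).$$

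*Proof.* See Appendix B. ∎

In particular, no policy carries more voice load than $y_C(a_v)$. The constraint $b$ is feasible exactly when $b\ge B_C(a_v)$.

**Theorem 1.** Under Assumptions 1 and 2,
$$V^+\le\gamma V^0.$$
The supremum of $V^+/V^0$ over the networks satisfying these assumptions equals $\gamma$.

*Proof.* See Appendix C. ∎

Thus offloading adds less than 30% to the optimal throughput, for all loads and all ratios of the service rates. The extreme case has a fast single-user AP and a slow LTE cell in which users wait for it.

**Remark 2.** If $W_0=W$, the policies used in the proof block a data user only when both RATs are full. In that case, Theorem 1 also holds with this rule of [1] imposed on both classes.

**Remark 3.** The condition $w_1\ge r$ cannot be dropped. Take $C=W=1$, $g(1)=0$, $a\le1/100$ and $v=ra$. If an association policy leaves LTE idle for a fraction $x$ of the time, it earns at most $rax+v(1-x)=v$.

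An offloading policy can admit voice users when the system is empty and data users when no data user is present. A data user who finds a call in progress waits in WiFi until the call ends. As $\mu_v,a_v\to\infty$, this policy earns $(ra+v)/(1+a)=2v/(1+a)$. The gain therefore approaches $2$ as $a\to0$.

### B. Gain under a Voice Blocking Constraint

**Theorem 2.** Fix $0<b\le1/2$. Under Assumption 1, whenever the constraint is feasible,
$$V^+(b)\le\Big(\frac1b+2\Big)V^0(b).$$
The supremum of $V^+(b)/V^0(b)$ is at least $1/b$, even over networks that also satisfy Assumption 2.

*Proof.* See Appendix D. ∎

To meet the constraint, a large cell leaves up to $1/b-1$ of its voice blocks idle on average. An offloading policy can lend these blocks to data users, because it can reclaim them when a call arrives. An association policy cannot reclaim them.

### C. Gain in Networks with Nested Coverage

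With several APs, the BS receives a superposition of bursty overflow streams, and Erlang's formula no longer applies. We replace it by an eigenvalue bound.

Let $\pi$ be the law of a vector $\mathbf N$ of independent Poisson variables with means $a_1,\dots,a_d>0$. With $e_l$ the $l$th unit vector, put
$$\mathcal E(f)=\sum_{l=1}^d a_l\,\mathbb E\big(f(\mathbf N+e_l)-f(\mathbf N)\big)^2.$$
This is the Dirichlet form of $d$ independent $M/M/\infty$ queues with unit service rate. A set $D\subseteq\mathbb Z_+^d$ is *decreasing* if $n\in D$ and $0\le n'\le n$ imply $n'\in D$.

**Lemma 3.** Let $D$ be finite, nonempty and decreasing, and let $L=-\ln\pi(D)$. Suppose that $f$ vanishes outside $D$ and has mean $\alpha$ and variance $\sigma^2$ under $\pi(\cdot\mid D)$. Then
$$\mathcal E(f)\ \ge\ \pi(D)\Big[L\alpha^2+\Big(1+\frac L2\Big)\sigma^2\Big]\ \ge\ \min\Big(L,1+\frac L2\Big)\,\mathbb Ef(\mathbf N)^2.$$

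*Proof.* See Appendix E. ∎

The set $D=\{0\}$ has Dirichlet eigenvalue exactly $L$, so the eigenvalue bound is sharp for every $L\le2$.

Now consider a nested network. For a population $n=(n_s)$, define recursively
$$X_s(n)=n_s+\sum_{u\text{ child of }s}\big(X_u(n)-1\big)^+.$$
This is the number of users that reach $s$ when the population is packed from the leaves upwards. For independent Poisson variables $N_s$ with means $a_s$, let
$$q_s=\mathbb P(X_s(\mathbf N)\ge1),\qquad L_s=-\ln(1-q_s).$$
Let $p_s$ be the stationary probability that $s$ is occupied under ordered hunting.

**Lemma 4.** For every slot, $p_s\ge\Lambda_s/(1+\Lambda_s)$, where $\Lambda_s=\min(L_s,1+L_s/2)$.

*Proof.* See Appendix F. ∎

However bursty its input is, slot $s$ is thus at least as busy as a server offered Poisson load $\Lambda_s$.

**Theorem 3.** In every nested network,
$$V^+\le\sum_sr_sq_s\le\frac43\sum_sr_sp_s\le\frac43V^0.$$
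If $q_s\le1-e^{-2}$ for every slot, then $4/3$ can be replaced by $\gamma$, and $\gamma$ is best possible for that class.

*Proof.* See Appendix G. ∎

**Corollary 1.** Consider one BS and any number of non-overlapping APs whose curves $g_l$ satisfy Assumption 1. Data users have a common service rate and may also arrive outside WiFi coverage. Let $k_l$ be the number of initial increments of $g_l$, up to its $W_0$, that are at least $r$. If $\varepsilon\ge0$ and $g_l(k)\le(1+\varepsilon)g_l(k_l)$ for all $l$ and $k$, then
$$V^+\le\tfrac43(1+\varepsilon)V^0+Cv.$$

*Proof.* See Appendix G. ∎

## V. Proposed Network-Initiated Association Algorithms

The following policy attains the guarantee of Theorem 1. The only traffic statistic that it uses is the data load.

**Algorithm 1: Unconstrained association without offloading.**

1. Set $c=\min(C,\lfloor4a\rfloor)$. Form the list of Section III-C with $c$ LTE slots. Call the other $C-c$ blocks the *pool*.
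2. Give an arriving data user the first free slot of the list. If there is none, give it a free block of the pool. If there is none either, block it.
3. Feed all voice arrivals to a virtual Erlang loss system with $C-c$ servers. Admit a voice user to the pool if the virtual system accepts it and the pool has a free block. Otherwise block it.
4. A call admitted to both systems leaves both at the same time. For a call accepted only by the virtual system, sample an independent service time.

The next policy attains the guarantee of Theorem 2.

**Algorithm 2: Constrained association without offloading.**

1. Let $n$ be the least integer with $B_n(a_v)\le b$. Reserve $n$ blocks for voice, and admit a voice user whenever one of them is free.
2. Serve data users by ordered hunting with $c=C-n$ LTE slots. Block them when the list is full.

The guarantee of Theorem 3 is attained by ordered hunting alone.

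## VI. Numerical Results

The values in this section are evaluations of the formulas above.

### A. Data Load Variation

Table I lists $M_n(a)/y_n(a)$, which bounds the gain at a rate level containing $n$ slots.

**Table I. The ratio $M_n(a)/y_n(a)$.**

| | $a=1$ | $a=2$ | $a=3$ | $a=4$ | $a=6$ |
|---|---|---|---|---|---|
| $n=1$ | 1.264 | 1.297 | 1.267 | 1.227 | 1.164 |
| $n=2$ | 1.120 | 1.216 | 1.240 | 1.229 | 1.179 |
| $n=4$ | 1.011 | 1.064 | 1.126 | 1.167 | 1.184 |

### B. Effect of the Blocking Constraint

Take $C=10$ and $v=r/250$, as in [1]. Let $W=11$, $g(k)=r$ for $k\ge1$, $a_v=5$ and $b=B_{10}(5)\approx0.0184$. Then $y_{10}(5)\approx4.908$. By (10) in Appendix D, the constrained gain exceeds $5.9$ when the data load is large enough. Without the constraint, the gain in the same network is below $1.3$ at every load.

## VII. Conclusion

We have separated the value of offloading from the value of association. For one AP under Assumptions 1 and 2, the sharp bound on the unconstrained gain is $1.2984\ldots$. A voice blocking constraint $b\le1/2$ raises the supremum of the gain to within $2$ of $1/b$. In nested data networks, the gain is at most $4/3$ for any number of cells and tiers.

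It remains open whether $\gamma$ bounds the gain in all nested networks. We have also not tried to optimize the constant $1/100$ in Assumption 2.

## Appendix A: Proof of Lemma 1

Conditioning on $\{N\le n\}$ gives
$$M_n-y_n=(n-y_n)\,\mathbb P(N>n).\tag{7}$$

*Monotonicity in $n$.* We first show that $\sup_aM_n/y_n$ does not increase with $n\ge1$. By (2), the utilization $\eta=y_n/n$ increases smoothly from $0$ to $1$ with $a$. Regard
$$o_n=a-y_n,\qquad \ell_n=-\ln\mathbb P(N\le n),\qquad z_n=\eta-o_n(1-\eta)$$
as functions of $\eta$.

By (2), $a\,d\eta/da=z_n>0$. Also $d\ell_n/da=B_n=o_n/a$ and $a=o_n+n\eta$. Hence
$$\frac{d\ln o_n}{d\eta}=\frac{1+n(1-\eta)}{z_n},\qquad \frac{d\ell_n}{d\eta}=\frac{o_n}{z_n}.\tag{8}$$
As $\eta\to1$, the variance in (2) tends to zero. Thus $z_n\to0$ and $(1-\eta)o_n\to1$.

Let $n>n'\ge1$, and let $\delta=\ln(o_n/o_{n'})$, evaluated at a common $\eta$. Then $\delta\to0$ as $\eta\to1$. Wherever $\delta\ge0$ we have $z_n\le z_{n'}$, and so $d\delta/d\eta>0$ by (8). If $\delta$ were nonnegative somewhere, it would be positive and increasing from there on, contradicting its limit.

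Therefore $o_n<o_{n'}$ and $z_n>z_{n'}$ everywhere. Both $\ell_n$ and $\ell_{n'}$ vanish as $\eta\to0$, so (8) gives $\ell_n\le\ell_{n'}$. By (7),
$$M_n/y_n=1+(1/\eta-1)(1-e^{-\ell_n}),$$
and the monotonicity follows.

*The case $n=1$.* Here $M_1/y_1=(1+1/a)(1-e^{-a})\le\gamma$.

*The case $n=2$.* We have $2/y_2-1=(2+a)/(a(1+a))$. By (7), it suffices to show that
$$\mathbb P(N\ge3)\le R(a):=\frac{a(1+a)}{4(2+a)}.$$
For $a\le0.8$, we have $\mathbb P(N\ge3)\le a^3/6\le a/8\le R(a)$.

The function $R$ is convex, and its tangent at $3$ gives $R(a)\ge0.23a-0.09$. It remains to show that $h(a)=\mathbb P(N\ge3)-0.23a\le-0.09$ for $a\ge0.8$. Since $h'(a)=a^2e^{-a}/2-0.23$, the function $h$ is convex on $[0,2]$ and concave on $[2,\infty)$.

- On $[0.8,2]$, use $h(0.8)\le0.8^3/6-0.184<-0.09$ and $h(2)=0.54-5e^{-2}<-0.13$.
- On $[2,\infty)$, use the tangent at $3$. Here $h(3)=0.31-8.5e^{-3}<-0.11$ and $-0.01<h'(3)<0$, so $h<-0.10$. ∎

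## Appendix B: Proof of Lemma 2

The recursion in (1) gives
$$a_v\Delta(i)-i\Delta(i-1)=y_C(a_v)-i,\qquad 0\le i\le C,$$
where the second term is absent for $i=0$. Let $U(i)=\sum_{h<i}\Delta(h)$.

A voice arrival increases $U(i(t))+K(t)$ by $\Delta(i)$, whether it is admitted or blocked. A voice departure decreases it by $\Delta(i-1)$. These events have rates $\lambda_v$ and $i\mu_v$. Hence
$$\mathbb EU(i(T))+\mathbb EK(T)=\mu_v\,\mathbb E\int_0^T\big(y_C(a_v)-i(t)\big)\,dt.$$
The function $U$ is bounded, which proves the lemma. ∎

## Appendix C: Proof of Theorem 1

*Upper bound.* Let $c$ be as in Algorithm 1. By (1), $y_C(a_v)\le y_{C-c}(a_v)+c$. Lemma 2, (5) and Assumption 2 then give
$$V^+\le v\,y_{C-c}(a_v)+\int_0^r\Big(M_{m(\theta)+C}+\frac c{100}\Big)d\theta+\int_r^\infty M_{m(\theta)}\,d\theta.$$
Algorithm 1 earns at least (6) from data users. By Lemma 1, it suffices to prove two statements.

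- (a) Algorithm 1 carries voice load at least $\frac{15}{16}y_{C-c}(a_v)$.
- (b) For every $m\ge1$, $M_{m+C}+c/100\le\gamma y_{m+c}$.

Taking $a=2$ in the definition of $\gamma$ shows that $\gamma>1.296$. Put $\beta_t=(t/4)^t/t!$. Since
$$\frac{(t+1)\beta_{t+1}}{t\beta_t}=\frac{(1+1/t)^{t+1}}4\le1,$$
we have
$$t\beta_t\le\tfrac14\quad(t\ge1),\qquad \beta_t\le\tfrac18\quad(t\ge2).\tag{9}$$
From now on, let $t=c+1$.

*Proof of (a).* There is nothing to prove if $c=C$. Otherwise $c=\lfloor4a\rfloor$, so $a<t/4$.

Let $Z$ count the data users who found the list full and whose service times have not yet elapsed, including those who were blocked. The list has $W_0+c\ge t$ slots. In steady state, Little's law, (3) and (9) give
$$\mathbb P(Z\ge1)\le\mathbb EZ=aB_{W_0+c}\le (t/4)\beta_t\le1/16.$$

When $Z=0$, every user in the pool is a call present in the virtual system. A call accepted by the virtual system is then admitted. The process $Z$ depends only on data arrivals and data service times, so it is independent of the virtual system. Since Poisson arrivals see time averages, a call is admitted with probability at least $\frac{15}{16}(1-B_{C-c}(a_v))$.

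*Proof of (b).* There are three cases.

*Case 1: $c=0$.* Then $a<1/4$. Hence $y_m\ge y_1\ge0.8a$, while $M_{m+C}\le a$.

*Case 2: $c=\lfloor4a\rfloor\ge1$.* By (3) and (9), $y_{m+c}\ge y_t\ge\frac78a$. Also $M_{m+C}+c/100\le1.04a<\frac78\gamma a$.

*Case 3: $c=C<\lfloor4a\rfloor$.* Now $a\ge t/4$ and $t\ge2$. Thus $y_{m+C}(a)\ge y_t(t/4)\ge\frac7{32}t$. Since $m+C\ge2$, Lemma 1 gives
$$M_{m+C}+\frac c{100}\le\Big(\frac54+\frac{32}{700}\Big)y_{m+C}<1.296\,y_{m+C}.$$

*Sharpness.* Take $W=1$, $g(1)=1$, $a=a^*$, $r=C^{-2}$ and $v=r/100$.

If an association policy keeps WiFi busy for a fraction $x$ of the time, flow balance gives $x\le a(1-x)$. Hence $V^0\le a/(1+a)+1/C$.

Now block all voice users and admit data users whenever there is room, to WiFi first. When the WiFi user leaves, move a user from LTE to WiFi if one is present. The number of data users is that of an Erlang system with $C+1$ servers, and WiFi is busy whenever this number is positive. Thus
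$$V^+\ge1-\Big(\sum_{h=0}^{C+1}\frac{a^h}{h!}\Big)^{-1}.$$
As $C\to\infty$, the ratio of the two bounds tends to $(1+1/a)(1-e^{-a})=\gamma$. ∎

## Appendix D: Proof of Theorem 2

*Upper bound.* Let $n$ be as in Algorithm 2. Then $1\le n\le C$, and the algorithm satisfies the constraint.

By flow balance, any policy satisfying the constraint carries voice load at least $a_v(1-b)$, in the sense of the lower limit. Since $B_{n-1}(a_v)>b$, (3) gives
$$a_v(1-b)>y_{n-1}(a_v)\ge n-\frac1{B_{n-1}(a_v)}>n-\frac1b.$$
The long-run average of $j$ is therefore at most $C-n+1/b$.

Fix $\theta<r$ and put $t=m(\theta)+C-n\ge1$. The long-run average of the first integrand in (4) is at most $\min(a,t+1/b)$. By (3),
$$\frac{\min(a,t+1/b)}{y_t}\le1+\frac{t+1/b}{t}\le2+\frac1b.$$
For $\theta\ge r$, Lemma 1 bounds the corresponding ratio by $\gamma$. Finally, Algorithm 2 carries voice load at least $a_v(1-b)\ge a_v/2$, and no policy carries more than $a_v$. Comparison with (6) proves the upper bound.

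*Lower bound.* Let $C\ge10$, and choose $a_v$ with $B_C(a_v)=b$. Take $W=C+1$, $r=1$, $v=C^{-2}$, and $g(k)=1$ for $k\ge1$. Assumptions 1 and 2 hold. Write $y=y_C(a_v)=a_v(1-b)$.

An association policy that satisfies the constraint carries voice load at least $y$. By Lemma 2, $\mathbb EK(T)=o(T)$. The expected number of calls blocked while $i<C$ is therefore $o(T)$.

Suppose that $j\ge1$ at some time. With conditional probability bounded below by a positive constant, the next unit of time contains at least $C$ voice arrivals and no departure from LTE. One of these calls is then blocked while $i<C$. Integrating over the starting time shows that the expected time spent with $j\ge1$ is $o(T)$. Hence $V^0(b)\le1+vy$ for every data load.

Now consider the following offloading policy. Admit a voice user whenever $i<C$. Admit a data user whenever the number $d$ of data users is below $C+1$. Maintain
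$$j=\min\big((d-1)^+,\,C-i\big),\qquad k=d-j.$$
This requires at most one move per event, and the voice blocking probability is exactly $b$. As $a\to\infty$, the probability that $d=C+1$ tends to one, and the throughput tends to $1+C-y+vy$. Therefore
$$\liminf_{a\to\infty}\frac{V^+(b)}{V^0(b)}\ge\frac{1+C-y+vy}{1+vy}.\tag{10}$$

Finally, let $C\to\infty$. By (3), $0\le C-y\le1/b-1$, so $C/a_v\to1-b$. The stationary probability that $C-i=h$ satisfies
$$b\prod_{u=0}^{h-1}\frac{C-u}{a_v}\longrightarrow b(1-b)^h.$$
Fatou's lemma gives $\liminf(C-y)\ge1/b-1$. Since $vy\to0$, the right side of (10) tends to $1/b$. ∎

## Appendix E: Proof of Lemma 3

For $p>0$ and $\ell=-\ln p$, define
$$\Phi(x_1,x_2,p)=\Big(1+\frac\ell2\Big)x_2+\Big(\frac\ell2-1\Big)\frac{x_1^2}{p},$$
and set $\Phi(0,0,0)=0$. The first inequality of the lemma states that $\Phi(\mathbb Ef,\mathbb Ef^2,\pi(D))\le\mathcal E(f)$. The second follows from $\mathbb Ef^2=\pi(D)(\alpha^2+\sigma^2)$.

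*Step 1: a local inequality.* Let $Q$ be a probability measure, and let $A'\subseteq A$ be events with $p=Q(A)>0$. Let $h$ and $h'$ be bounded functions vanishing outside $A$ and $A'$, respectively. Put
$$z=(\mathbb E_Qh,\ \mathbb E_Qh^2,\ Q(A)),\qquad z'=(\mathbb E_Qh',\ \mathbb E_Qh'^2,\ Q(A')),$$
$$R(z,z')=\Phi(z')-\Phi(z)-\nabla\Phi(z)\cdot(z'-z).$$
We claim that
$$R(z,z')+\mathbb E_Q(h-h')^2\ge0.\tag{11}$$

In this step, let $\alpha$ and $\sigma^2$ be the mean and variance of $h$ given $A$. With $\ell=-\ln p\ge0$,
$$\Phi(z)=p\Big[\ell\alpha^2+\Big(1+\frac\ell2\Big)\sigma^2\Big],\qquad \nabla\Phi(z)=\Big((\ell-2)\alpha,\ 1+\frac\ell2,\ -\frac{\sigma^2+\ell\alpha^2}2\Big).$$
If $Q(A')=0$, then $R=-p(\alpha^2+\sigma^2/2)$ and $\mathbb E_Q(h-h')^2=p(\alpha^2+\sigma^2)$. So (11) holds.

Otherwise, let $\rho=Q(A')/p\in(0,1]$ and $\delta=-\ln\rho$. Let $\alpha'$ and $\sigma'^2$ be the mean and variance of $h'$ given $A'$. Substitution gives
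$$\frac Rp=\rho\Big[\frac\ell2(\alpha-\alpha')^2+(\delta-1)\alpha'^2+2\alpha\alpha'+\frac\delta2\sigma'^2\Big]-\alpha^2-\frac{1-\rho}2\sigma^2.$$
Given $A$, the function $h'$ has mean $\rho\alpha'$ and variance $\tau^2=\rho\sigma'^2+\rho(1-\rho)\alpha'^2$. By the Cauchy–Schwarz inequality,
$$\frac1p\,\mathbb E_Q(h-h')^2\ge(\alpha-\rho\alpha')^2+(\sigma-\tau)^2.$$
Add the last two displays and drop the nonnegative term containing $\ell$. The left side of (11), divided by $p$, is at least
$$\rho(\delta-1+\rho)\alpha'^2+\rho\frac\delta2\sigma'^2+(\sigma-\tau)^2-\frac{1-\rho}2\sigma^2.\tag{12}$$

Let $\kappa=(1-\rho)/(1+\rho)$. Then $\delta=\ln\frac{1+\kappa}{1-\kappa}\ge2\kappa$, and hence $\delta-1+\rho\ge\kappa(1-\rho)$. The first two terms of (12) thus sum to at least $\kappa\tau^2$. Minimizing over $\tau$ gives
$$\kappa\tau^2+(\sigma-\tau)^2\ge\frac\kappa{1+\kappa}\sigma^2=\frac{1-\rho}2\sigma^2.$$
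This proves (11).

*Step 2: interpolation.* Let $\xi(t)$ be a vector of independent Poisson processes with rates $a_l$, so that $\xi(1)$ has law $\pi$. For $0\le t\le1$, set
$$z(t,n)=\mathbb E\big[(f,\,f^2,\,\mathbf 1_D)(n+\xi(1-t))\big],\qquad \varphi(t)=\mathbb E\,\Phi\big(z(t,\xi(t))\big).$$
Because $D$ is decreasing, $z(t,n)=0$ for $n\notin D$. For $n\in D$, its third coordinate is positive. Hence $\varphi$ is a finite sum of smooth functions.

Since $\partial_tz(t,n)=-\sum_la_l\big(z(t,n+e_l)-z(t,n)\big)$, we obtain
$$\varphi'(t)=\sum_la_l\,\mathbb E\Big[R\big(z(t,\xi(t)),\,z(t,\xi(t)+e_l)\big);\ \xi(t)\in D\Big].$$
For $n\in D$, apply (11) with $Q$ the law of $\xi(1-t)$ and
$$h=f(n+\cdot),\quad h'=f(n+e_l+\cdot),\quad A=\{u:n+u\in D\},\quad A'=\{u:n+e_l+u\in D\}.$$
The inclusion $A'\subseteq A$ holds because $D$ is decreasing. Averaging over $n=\xi(t)$ gives $\varphi'(t)\ge-\mathcal E(f)$.

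Finally, $\Phi(x,x^2,1)=0$, so $\varphi(1)=0$. Therefore $\varphi(0)\le\mathcal E(f)$, as required. ∎

## Appendix F: Proof of Lemma 4

Let $\mathcal T_s$ consist of $s$ and its descendants. Only users with types in $\mathcal T_s$ can occupy slots of $\mathcal T_s$. Induction from the leaves gives the following fact.

> (∗) However some or all users of a population $n$ are placed in admissible slots, at least $X_s(n)$ users with types in $\mathcal T_s$ are not in slots of $\mathcal T_s\setminus\{s\}$. Hence at least $(X_s(n)-1)^+$ of them are not in slots of $\mathcal T_s$.

We may assume that some type in $\mathcal T_s$ has positive load, since otherwise $\Lambda_s=0$.

*Step 1: requests.* Construct ordered hunting from the arrival processes and from independent unit-rate Poisson clocks, one per slot. A ring of a clock empties its slot.

This construction preserves inclusion between sets of occupied slots. Indeed, suppose that an arrival takes slot $u$ in the smaller configuration. All earlier slots on its path are then occupied in the larger configuration too, so there $u$ is either already occupied or is taken now.

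Starting empty at time $-T$ and letting $T\to\infty$ therefore gives a stationary version. Its occupied set increases when arrivals are added and decreases when rings are added.

Call an arrival a *request* if its hunt reaches $s$. Let $S(t)$ be the stationary probability that an interval of length $t$ contains no request. Requests do not depend on the clock of $s$. Moreover, $s$ is free exactly when no request has occurred since its last ring. Hence
$$1-p_s=\int_0^\infty e^{-t}S(t)\,dt.\tag{13}$$

*Step 2: positive correlation.* We use the Harris–FKG inequality for Poisson processes [12, Theorem 20.4]. It states that two square-integrable functionals are nonnegatively correlated if both increase when points are added in a given region and both decrease when points are added in its complement.

The indicator that an interval contains no request increases with the rings and decreases with the arrivals. Thus $S(t+t')\ge S(t)S(t')$, and
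$$S(t)\le S(ht)^{1/h},\qquad h=1,2,\dots.\tag{14}$$

*Step 3: long intervals.* Now use the equivalent construction in which each user has its own service time. For each type in $\mathcal T_s$ with positive load, count the users who arrived after time $0$ and whose service times have not elapsed. These counts form independent $M/M/\infty$ queues started at $0$, with reversible law $\pi$.

If $(0,t]$ contains no request, all these users are placed in $\mathcal T_s\setminus\{s\}$. By (∗), the vector of counts then stays in $D=\{n:X_s(n)=0\}$ throughout $[0,t]$. This set is finite and decreasing, and $\pi(D)=e^{-L_s}$.

Let $-\mathcal H$ be the generator of the queues killed on leaving $D$. The operator $\mathcal H$ is self-adjoint on $\ell^2(D,\pi)$ and has quadratic form $\mathcal E$. By Lemma 3, its eigenvalues are at least $\Lambda_s$. Therefore
$$\pi(0)\,S(t)\le\pi(0)\,(e^{-t\mathcal H}\mathbf 1_D)(0)\le\langle\mathbf 1_D,e^{-t\mathcal H}\mathbf 1_D\rangle_\pi\le e^{-\Lambda_st}.$$
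Apply this at time $ht$ in (14), and let $h\to\infty$. The factor $\pi(0)$ disappears, leaving $S(t)\le e^{-\Lambda_st}$. By (13), $1-p_s\le1/(1+\Lambda_s)$. ∎

## Appendix G: Proof of Theorem 3 and Corollary 1

*Bound on offloading policies.* Induction from the leaves gives
$$\sum_{u\in\mathcal T_s}n_u-(X_s(n)-1)^+=\sum_{u\in\mathcal T_s}\mathbf 1\{X_u(n)\ge1\}.$$
By (∗), the right side bounds the number of slots of $\mathcal T_s$ that can be occupied by users from the population $n$.

Rates do not increase towards the roots, so each set $\{u:r_u>\theta\}$ is a disjoint union of subtrees $\mathcal T_s$. Integrating over $\theta$ shows that every placement has throughput at most $\sum_ur_u\mathbf 1\{X_u(n)\ge1\}$.

This expression increases with $n$. Under any policy, the users present form a subset of an $M/M/\infty$ population that is stochastically at most $\mathbf N$. Hence $V^+\le\sum_sr_sq_s$. The bound remains valid if users may wait without occupying a slot.

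*Comparison at each slot.* Write $L=L_s$. If $L=0$, then $q_s=0$. If $0<L\le2$, Lemma 4 gives
$$q_s/p_s\le(1-e^{-L})(1+1/L)\le\gamma.$$
If $L>2$, it gives
$$q_s/p_s\le(1-e^{-L})\frac{4+L}{2+L}.$$
The right side is at most $4/3$ exactly when $e^L(4-L)/(4+L)\le3$. This is immediate for $L\ge4$. On $[2,4)$, the logarithmic derivative of $e^L(4-L)/(4+L)$ is $1-8/(16-L^2)$. The maximum is therefore at $L=2\sqrt2$, where the value is
$$(3-2\sqrt2)\,e^{2\sqrt2}<2.91.$$
Multiplying by $r_s$ and summing over the slots proves both upper bounds.

*Sharpness of $\gamma$.* Without voice users, the example in Appendix C is a chain. Its leaf has rate $1$ and load $a^*$, and the $C$ slots above it have rate $C^{-2}$. Every slot satisfies $q_s\le1-e^{-a^*}<1-e^{-2}$, and the gain tends to $\gamma$. ∎

*Proof of Corollary 1.* Represent the BS by a chain of $C$ slots of rate $r$. Below its lowest slot, attach for each AP $l$ a chain whose rates, from the leaf upwards, are the first $k_l$ increments of $g_l$. Users covered by AP $l$ enter at the leaf of its chain. Users outside WiFi coverage enter at the lowest LTE slot. This is a nested network.

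Voice contributes at most $Cv$, and $g_l(k)\le(1+\varepsilon)g_l(\min(k,k_l))$. Treat the users of AP $l$ beyond the first $k_l$ as waiting. The bound on offloading policies then gives
$$V^+\le Cv+(1+\varepsilon)\sum_sr_sq_s.$$
Ordered hunting with all voice users blocked is an association policy. By concavity, it earns at least $\sum_sr_sp_s\ge\frac34\sum_sr_sq_s$. ∎
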